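# ONE-WAY FUNCTIONS AND LOCAL DESCRIPTIONS: A PROOF BY HEAVY PREFIXES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Myrisiotis proved that one-way functions exist if and only if it is hard on average to estimate the length of the shortest local description of uniformly random labeled data. We give a short proof of this theorem at full strength. The earlier hardness proof combines a conditional entropy-preserving generator, a small-bias space and conditional entropy estimates. Ours uses an ordinary pseudorandom generator. We cut its output at the first prefix that is much more likely than a uniform prefix, and continue with random bits. The resulting string is dominated by the uniform distribution, yet it is compressible at least half of the time. Using the sample points as further seeds makes its description local. For the converse, one inverter computes the shortest length on random public tapes, and the estimator returns an order statistic.

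**Contents.** 1. Introduction · 2. Preliminaries · 3. Counting and Coding · 4. Hardness on Uniform Datasets · 5. Easiness without One-Way Functions · References

## 1. Introduction

A local description of a labeled sample lets a decoder recover each label from the corresponding point, without seeing the whole sample. In the model of Myrisiotis [Myr], the description consists of a program and some retained points, and it may depend on a public random tape. Its minimum length is a random variable, whose $\theta$-quantile at time bound $t$ is written $\mathsf{pSC}^t_\theta$. The main theorem of [Myr] says that estimating these quantiles on uniform data is hard exactly when one-way functions exist.

The obstacle to proving hardness was identified by Liu–Pass [LP20]. Pseudorandom strings are compressible, but they are so rare that a good average-case estimator may be wrong on all of them. One needs compressible strings whose distribution exceeds the uniform one by at most a polynomial factor. Both [LP20] and [Myr] obtain them from a specially constructed generator that preserves entropy after its seed is conditioned on a suitable event. We obtain them from any generator, by choosing where to stop reading its output.

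### 1.1. Our Results

There are $m=m(n)$ independent uniform $n$-bit points with independent uniform labels. Section 2 gives the definitions.

**Theorem 1.1** (Informal; restated as Theorem 4.3)**.** *Suppose one-way functions exist. Let $m\ge 4n$ be a polynomial schedule, let $0<\theta_1\le\theta_2\le1$, and let $a\ge0$ be an integer. At every large enough polynomial clock $t$, every efficient algorithm misses the interval*
$$[\mathsf{pSC}^t_{\theta_1}-a\lceil\log m\rceil,\ \mathsf{pSC}^t_{\theta_2}+a\lceil\log m\rceil]$$
*with probability greater than $\frac1{32}(2m)^{-2a-5}$ for all large $n$.*

**Theorem 1.2** (Informal; restated as Theorem 5.2)**.** *Suppose one-way functions do not exist. Let $0<\theta_1<\theta_2\le1$, and let $t$ permit table lookup. For every inverse-polynomial error, some efficient algorithm hits $[\mathsf{pSC}^t_{\theta_1},\mathsf{pSC}^t_{\theta_2}]$ with at most that error for infinitely many $n$.*

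These statements contain the main theorem of [Myr], namely its Theorem 1.1 and Corollary 1.4; see Corollary 5.3. Table 1 compares the proofs.

**Table 1.** Ingredients of the two proofs.

| Task | In [Myr] | Here |
|---|---|---|
| Pseudorandomness | Conditional entropy-preserving generator | Any pseudorandom generator |
| Domination by uniform labels | Fiber-size bound, entropy chain rule, conversion of entropy to density | Shortest heavy prefix |
| Local decoding | Small-bias space, character sums, rank bound | The same generator, applied to the query |
| Coding by hashing | Used in the converse | Used for hardness |
| Converse | PAC-style theorem, good tapes, $m$-wise independent concepts, transfer to uniform data | Lookup bound and an order statistic |

### 1.2. Our Techniques

Read a generator output from left to right, and track the ratio between the probability of the current prefix and its uniform probability. The ratio starts at one and at most doubles with each bit. After $n+s$ bits it is at least $2^s$, because the seed has only $n$ bits. Stop when it first reaches $2^s$, and fill the remaining positions at random.

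At the stopping point the ratio lies in $[2^s,2^{s+1})$, and we use both ends of this interval. The upper end says that an estimator's error grows by a factor of at most $2^{s+1}$, which is polynomial for $s=O(\log m)$. The lower end says that many seeds produce the prefix. A hash function then names one of them using $s$ fewer bits than the prefix has. The hash key costs nothing extra, since we read it from the random part of the string.

The stopping point may be hard to compute, so the distinguisher tries all $n+1$ possibilities. It can afford this because each trial rarely accepts a uniform string.

To turn a string $z$ into labels, give the point $\xi$ the label $\langle G(\xi),z\rangle$, where $G$ is the generator. The sample points are independent seeds, so this linear map is a bijection with constant probability.

### 1.3. Other Related Work

The overall plan comes from Liu–Pass [LP20]: hardness follows by domination and counting, and easiness by inverting a function that decodes descriptions. The model, the use of inner products as labels, and the estimation of quantiles by verified inversions come from [Myr]. The conditional generator imported there is from [LP25].

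Lemma 3.2 is the pairwise-independent sampling argument of Chor–Goldreich [CG89]. Naming a sampler's seed by a short hash input is the method behind the coding lemmas of Lu–Oliveira–Zimand [LOZ22] and [Myr, Lemma 3.3]; related hashing arguments appear in [LP23, HN23]. Placing a hash key in the output is also standard [HILL99, LP20].

The strings tried by our distinguisher are Yao's hybrids [Yao82]. Stopping when a likelihood ratio crosses a threshold is classical in sequential testing [Wal45]. Our contribution is to use such a stopping rule in place of entropy preservation, and to take the linear map from the generator itself. We know of no earlier proof along these lines.

### 1.4. Discussion

We import two textbook cryptographic theorems, both also cited in [Myr]: one-way functions give pseudorandom generators, and weak one-way functions give strong ones. The first is a deep result, which the logarithmic-stretch construction of [LP20] does not need. However, it gives no domination guarantee and so leaves the obstacle above untouched. That obstacle is removed by Lemma 4.1, which holds for an arbitrary function.

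The proof also gives slightly more than [Myr]. The failure bound is explicit and does not depend on the one-way function. The uniform-data converse allows quantile levels above $3/4$. We do not treat the further results of [Myr] on PAC-style samplers, exact recovery or global descriptions.

### 1.5. Open Problems

An unconditional estimator fails with probability $O(m^{1-2a})$ [Myr, Theorem 4.6], while our lower bound is $\Omega(m^{-2a-5})$.

**Open Problem 1.** Assuming one-way functions exist, what is the optimal exponent?

**AI Disclosure.** An AI system, Claude, developed the proofs and wrote this paper.

### 1.6. Paper Organization

Section 2 states the model and the imported results. Section 3 proves two elementary lemmas. Section 4 proves hardness, and Section 5 proves the converse and the equivalence.

## 2. Preliminaries

Logarithms are binary, and linear algebra is over $\mathbb F_2$. PPT means probabilistic polynomial time, and *eventually* means for all sufficiently large $n$. A *polynomial schedule* is a positive integer function of $n$ that is polynomially bounded and computable in time polynomial in $n$.

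### 2.1. Certificates and Sampling

We use the model of [Myr, Section 2.1]. The sample size $m=m(n)$ and the clock $t=t(n)$ are polynomial schedules. A dataset is a pair $(x,y)$ with $x\in(\{0,1\}^n)^m$ and $y\in\{0,1\}^m$. Let $D_{0,n}$ be the uniform distribution on datasets.

The decoder $U$ is a fixed efficiently universal machine. Its programs consist of a constant-length header naming a procedure, followed by a payload. Its simulation overhead is polynomial and does not depend on the length of the public tape.

A *certificate* consists of a set $A\subseteq\{1,\dots,m\}$, one tag bit for each element of $A$, and a program $\beta$. To label a query $\xi\in\{0,1\}^n$, the decoder runs for $t$ steps on $\beta$, the ordered list of tagged points $(x_i)_{i\in A}$, a public tape $w\in\{0,1\}^t$, and $\xi$. A timeout or invalid output gives the label zero. The certificate is *valid on $w$* if it labels every $x_i$ by $y_i$. With $k=|A|$, its *price* is
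$$\lceil\log(m+1)\rceil+\left\lceil\log\binom mk\right\rceil+k+|\beta|.$$

Write down $k$, the lexicographic rank of $A$ among $k$-element sets, the tags, and $\beta$. This encodes the certificate by a string whose length equals its price. Given $m$, such strings can be recognized and decoded in polynomial time by the usual unranking of subsets.

Let $g_w(x,y)$ be the least price of a certificate valid on $w$. For $0<\theta\le1$, put
$$\mathsf{pSC}^t_\theta(x,y)=\min\{r\in\mathbb Z_{\ge0}:\Pr_w[g_w(x,y)\le r]\ge\theta\}.$$
Empty minima equal $\infty$, and $\infty\pm d=\infty$. Algorithms may output $\infty$, and malformed outputs are errors.

A dataset is *consistent* if equal points have equal labels. On an inconsistent dataset, $g_w=\infty$ for every $w$. On a consistent one, we may retain every point, tag it with its label, and use a fixed table-lookup program of length $c_{\rm lookup}$. The clock *permits lookup* if this program always finishes in time, as it does at all clocks above a fixed polynomial. At such a clock, every consistent dataset and every tape satisfy
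$$g_w(x,y)\le L:=m+\lceil\log(m+1)\rceil+c_{\rm lookup}.\tag{1}$$

### 2.2. Cryptographic Background

A polynomial-time function is *one-way* if every PPT algorithm, given $1^n$ and the image of a uniform $n$-bit input, finds a preimage with negligible probability. Two sequences of distributions are *indistinguishable* if every PPT test, given $1^n$, accepts them with negligibly different probabilities. We use three standard results.

**Theorem 2.1** (Generators [HILL99; Gol01, Sections 3.2.3 and 3.3.2])**.** *Suppose one-way functions exist, and let $m(n)>n$ be a polynomial schedule. There is a polynomial-time map $G:\{0,1\}^n\to\{0,1\}^{m(n)}$ whose output on a uniform seed is indistinguishable from uniform. The same holds for the concatenation of its outputs on $m(n)$ independent seeds.*

**Theorem 2.2** (Amplification [Yao82; Gol01, Section 2.3])**.** *Suppose one-way functions do not exist. For every polynomial-time $f$, some PPT algorithm has the following property for infinitely many $N$. Given $1^N$ and $f(u)$ for uniform $u\in\{0,1\}^N$, it finds a preimage with probability at least $1-1/N$.*

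**Theorem 2.3** (Pairwise independence [Vad12, Corollary 3.34 and Remark 3.25])**.** *There are maps $h_\sigma:\{0,1\}^n\to\{0,1\}^n$, indexed by $\sigma\in\{0,1\}^{2n}$ and uniformly computable in polynomial time, whose values at any two distinct inputs are independent and uniform when $\sigma$ is uniform.*

The affine maps of the field with $2^n$ elements form such a family. We pad inputs to $h_\sigma$ with zeros when they have fewer than $n$ bits.

## 3. Counting and Coding

The first lemma says that uniform labels seldom have a small quantile.

**Lemma 3.1** (Counting)**.** *For every clock $t$, point vector $x$, level $0<\theta\le1$ and integer $r\ge0$, uniform labels $y$ satisfy*
$$\Pr_y[\mathsf{pSC}^t_\theta(x,y)\le r]\le 2^{r+1-m}/\theta.$$

*Proof.* Fewer than $2^{r+1}$ strings have length at most $r$. On a fixed tape, each certificate is valid for only one $y$. Hence $\mathbb E_y\Pr_w[g_w(x,y)\le r]\le2^{r+1-m}$, and Markov's inequality gives the claim. □

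The second lemma gives a short name to some member of a large set.

**Lemma 3.2** (Coding)**.** *Let $0\le j\le n$, and let $S\subseteq\{0,1\}^n$ have density at least $2^{-j}$. For at least half of all $\sigma$, some $v\in\{0,1\}^j$ satisfies $h_\sigma(v)\in S$.*

*Proof.* Let $N$ count these $v$, and put $\mu=\mathbb EN\ge1$. Pairwise independence gives $\mathbb E[N^2]\le\mu+\mu^2\le2\mu^2$. By Cauchy–Schwarz, $\Pr[N>0]\ge\mu^2/\mathbb E[N^2]\ge1/2$. □

## 4. Hardness on Uniform Datasets

### 4.1. Heavy Prefixes and Random Queries

Fix any function $G:\{0,1\}^n\to\{0,1\}^m$ and an integer $s\ge1$ with $3n+s\le m$. For $\gamma,R\in\{0,1\}^m$ and $0\le j\le n$, define
$$Z_j(\gamma,R)=(\text{first }s+j\text{ bits of }\gamma)\ \|\ (\text{last }m-s-j\text{ bits of }R).$$
The last $2n$ bits of this string always come from $R$.

Let $z\in\{0,1\}^m$, and let $\sigma$ be its last $2n$ bits. Call $z$ *compressible* if, for some $0\le j\le n$ and $v\in\{0,1\}^j$, the strings $z$ and $G(h_\sigma(v))$ agree in their first $s+j$ bits. Such a string can be rebuilt from $j$, $v$ and its last $m-s-j$ bits, which include $\sigma$. Apart from $j$, this description has exactly $m-s$ bits.

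**Lemma 4.1** (Shortest heavy prefix)**.** *There is a function $J:\{0,1\}^n\to\{0,\dots,n\}$ such that, for independent uniform $u$ and $R$, the string $Z=Z_{J(u)}(G(u),R)$ satisfies:*

1. *$\Pr[Z=z]\le2^{s+1}\cdot2^{-m}$ for every $z$;*
2. *$Z$ is compressible with probability at least $1/2$.*

*Proof.* For a string $\pi$, let $P(\pi)$ be the fraction of seeds whose image under $G$ begins with $\pi$. Call $\pi$ *heavy* if
$$P(\pi)\ge2^{s-|\pi|}.$$
No string shorter than $s$ is heavy. The $(s+n)$-bit prefix of $G(u)$ is heavy, since $u$ alone contributes $2^{-n}$. So $G(u)$ has a shortest heavy prefix $\Pi$, and we set $J(u)=|\Pi|-s\in\{0,\dots,n\}$.

For item 1, fix $z$ in the support of $Z$. Whenever $Z=z$, the string $\Pi$ is also the shortest heavy prefix of $z$. Call this prefix $\pi$; it depends only on $z$. Deleting its last bit gives a string $\pi^-$ that is not heavy, so
$$P(\pi)\le P(\pi^-)<2^{s+1-|\pi|}.$$
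The event $Z=z$ requires that $G(u)$ begin with $\pi$ and that $R$ agree with $z$ in the other positions. Its probability is therefore at most $P(\pi)\,2^{|\pi|-m}<2^{s+1-m}$.

For item 2, fix $u$. The seeds whose images begin with $\Pi$ form a set of density $P(\Pi)\ge2^{-J(u)}$. The last $2n$ bits of $Z$ are still uniform, so Lemma 3.2 applies with $j=J(u)$. □

From now on, $G$ is the generator of Theorem 2.1. For a point vector $x$, let $M_x$ be the $m\times m$ matrix with rows $G(x_1),\dots,G(x_m)$.

**Lemma 4.2** (Random queries)**.** *Eventually, $M_x$ is invertible with probability at least $1/4$ over uniform $x$.*

*Proof.* A uniform matrix is invertible with probability
$$\prod_{i=1}^m(1-2^{-i})\ge\frac12\cdot\frac34\cdot\Big(1-\sum_{i\ge3}2^{-i}\Big)=\frac9{32}.$$
Invertibility can be tested in polynomial time. By Theorem 2.1, the probability for $M_x$ differs negligibly from that for a uniform matrix. □

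### 4.2. The Uniform-Data Theorem

**Theorem 4.3** (Hardness; restatement of Theorem 1.1)**.** *Suppose one-way functions exist. Fix a polynomial schedule $m\ge4n$, constants $0<\theta_1\le\theta_2\le1$ and an integer $a\ge0$. Put $\ell=\lceil\log m\rceil$ and $\delta=\frac1{32}(2m)^{-2a-5}$. There is a polynomial $t_0$ such that every polynomial clock $t\ge t_0$ permits lookup and, at every such clock, every PPT algorithm $B$ eventually satisfies*
$$\Pr_{(x,y)\sim D_{0,n},\,B}\big[\mathsf{pSC}^t_{\theta_1}(x,y)-a\ell\le B(1^n,x,y)\le\mathsf{pSC}^t_{\theta_2}(x,y)+a\ell\big]<1-\delta.$$
*In particular, any polynomial $p\ge1/\delta$ gives a failure bound $1/p$ common to all these clocks and algorithms.*

*Proof.* Set $s=(2a+5)\ell$, so that $2^{s+1}\delta\le1/16$. Since $s=O(\log n)$, we have $3n+s\le m$ eventually. The procedures below output zero at the finitely many other lengths.

*Short certificates.* Let $z$ be compressible. Take as payload the description of $z$ from Section 4.1, with $j$ written in $\ell$ bits. On a query $\xi$, a fixed polynomial-time procedure computes $m$ and $s$ from $n=|\xi|$, rebuilds $z$, and returns $\langle G(\xi),z\rangle$. Let $c$ be the length of its header. Let $t_0$ be a polynomial bounding both its running time on $U$ and that of lookup.

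Fix $t\ge t_0$. With no retained points, this program is valid for $(x,M_xz)$ on every tape. Thus, eventually, every $x$ and every compressible $z$ satisfy
$$\mathsf{pSC}^t_{\theta_2}(x,M_xz)\le\lceil\log(m+1)\rceil+c+\ell+(m-s)\le m-(2a+2)\ell.\tag{2}$$

*The test.* Suppose that $B$ errs on $D_{0,n}$ with probability at most $\delta$ for infinitely many $n$. We consider only large $n$ of this kind. Call an output *low* if it is an integer at most $m-(a+2)\ell$. Define a PPT test on a challenge $\gamma\in\{0,1\}^m$:

> Draw $x$ and $R$ uniformly, and reject if $M_x$ is singular. Otherwise, for each $j=0,\dots,n$, run $B$ with fresh coins on the dataset $(x,M_xZ_j(\gamma,R))$. Accept if some output is low.

One observation handles both kinds of challenge. Let $Z$ be independent of $x$, with $\Pr[Z=z]\le K2^{-m}$ for all $z$. For each invertible $M_x$, the labels $M_xZ$ obey the same bound. Hence every event $\mathcal E$ determined by the dataset and the coins of $B$ satisfies
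$$\Pr[M_x\text{ is invertible and }\mathcal E\text{ occurs on }(x,M_xZ)]\le K\Pr_{D_{0,n},B}[\mathcal E].\tag{3}$$

*A uniform challenge.* A correct low output implies $\mathsf{pSC}^t_{\theta_1}\le m-2\ell$. By Lemma 3.1, the output of $B$ on $D_{0,n}$ is therefore low with probability at most $\delta+2/(\theta_1m^2)$. Each $Z_j(\gamma,R)$ is uniform, so (3) applies with $K=1$. The test accepts with probability at most
$$(n+1)\Big(\delta+\frac2{\theta_1m^2}\Big)=o(1).$$

*A challenge $G(u)$.* Consider the run with $j=J(u)$. It uses the string $Z$ of Lemma 4.1, which is independent of $x$. By Lemmas 4.1 and 4.2, with probability at least $1/8$ the matrix $M_x$ is invertible and $Z$ is compressible. In that case (2) shows that every correct output is low.

By (3) with $K=2^{s+1}$, the probability that $M_x$ is invertible and this run errs is at most $2^{s+1}\delta\le1/16$. So the test accepts with probability at least $1/16$.

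The test thus has advantage at least $1/16-o(1)$ at infinitely many lengths, contradicting Theorem 2.1. □

## 5. Easiness without One-Way Functions

We first put Theorem 2.2 in a form indexed by the point length.

**Lemma 5.1** (Padding)**.** *Suppose one-way functions do not exist. Let $r$ and $q$ be polynomial schedules, and let $f_n:\{0,1\}^{r(n)}\to\{0,1\}^*$ be uniformly computable in time polynomial in $n$. Some PPT algorithm $I$, given $1^n$, inverts $f_n$ on a uniform input with failure probability at most $1/q(n)$ for infinitely many $n$.*

*Proof.* Choose an integer $d\ge1$ with $r(n),q(n)\le n^d$ for all $n\ge2$. For $u$ of length $N\ge2^d$, put $n=\lfloor N^{1/d}\rfloor$ and $f(u)=(N,f_n(u'))$, where $u'$ is the $r(n)$-bit prefix of $u$. Map shorter inputs to a separate symbol.

Theorem 2.2 gives an inverter for $f$ with failure probability at most $1/N\le1/q(n)$ for infinitely many $N$. These lengths correspond to infinitely many $n$. The algorithm $I$ runs this inverter for every $N\in[n^d,(n+1)^d)$, and returns any $r(n)$-bit prefix of an answer that is a preimage under $f_n$. □

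**Theorem 5.2** (Easiness; restatement of Theorem 1.2)**.** *Suppose one-way functions do not exist. Fix a polynomial schedule $m$, a polynomial clock $t$ permitting lookup, constants $0<\theta_1<\theta_2\le1$ and a polynomial $p\ge1$. Some PPT algorithm $B$ satisfies, for infinitely many $n$,*
$$\Pr_{(x,y)\sim D_{0,n},\,B}\big[\mathsf{pSC}^t_{\theta_1}(x,y)\le B(1^n,x,y)\le\mathsf{pSC}^t_{\theta_2}(x,y)\big]\ge1-\frac1{p(n)}.$$

*Proof.* By enlarging $p$, assume it has integer coefficients. Fix rationals $\theta$ and $\varepsilon>0$ with $\theta_1+\varepsilon\le\theta\le\theta_2-\varepsilon$. With $L$ as in (1), put
$$b=\lceil\log(L+1)\rceil,\qquad K=2^{b+L-m}=O(m^2),\qquad T=\lceil p/\varepsilon^2\rceil.$$

*One tape.* The function $f_n$ takes a $b$-bit integer $i$, a string $e\in\{0,1\}^L$, a point vector $x$ and a tape $w$. If $i\le L$ and the first $i$ bits of $e$ encode a certificate, it outputs $(i,x,w,y)$, where $y$ is the labeling of $x$ by that certificate on $w$. Otherwise it outputs $\bot$. Take $I$ from Lemma 5.1 with $q=2pTK$, and fix a length $n$ at which its guarantee holds.

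Given $(x,y,w)$, run $I$ on $(i,x,w,y)$ for each $0\le i\le L$, and check its answers. Let $\widehat g_w$ be the least $i$ for which it finds a preimage, or $\infty$ if it finds none. No preimage exists for $i<g_w(x,y)$. Hence $\widehat g_w\ne g_w$ only if $g_w$ is finite and $I$ fails on $(g_w,x,w,y)$.

When $g_w$ is finite, (1) shows that this tuple has a preimage. Its probability under $f_n$ is then at least $2^{-b-L-nm-t}$, which is $1/K$ times the uniform probability of $(x,y,w)$. Distinct triples give distinct tuples. Summing over triples yields
$$\Pr_{x,y,w,I}[\widehat g_w\ne g_w]\le\frac Kq=\frac1{2pT}.\tag{4}$$

*The quantile.* The algorithm $B$ draws $T$ independent tapes, computes $\widehat g_w$ for each, and returns the $\lceil\theta T\rceil$-th smallest value. By (4), all $T$ values equal the true minima except with probability $1/(2p)$. It remains to show that the same order statistic of the true minima misses the interval with probability at most $1/(2p)$.

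On an inconsistent dataset, this statistic and both quantiles are $\infty$. On a consistent dataset, the quantiles $s_1\le s_2$ are finite, and
$$\Pr_w[g_w<s_1]<\theta_1,\qquad\Pr_w[g_w\le s_2]\ge\theta_2.$$
By Chebyshev's inequality, the empirical frequency of each of these two events deviates from its probability by at least $\varepsilon$ with probability at most $1/(4T\varepsilon^2)\le1/(4p)$. If neither does, fewer than $\theta T$ minima are below $s_1$, and at least $\theta T$ are at most $s_2$. The order statistic then lies in $[s_1,s_2]$. □

The two directions now give the characterization.

**Corollary 5.3** (Uniform-data equivalence)**.** *Fix a polynomial schedule $m\ge4n$ and an integer $a\ge0$. Call a clock $t$ $p$-hard if every PPT algorithm eventually has probability strictly below $1-1/p(n)$ on $D_{0,n}$ of returning a value in*
$$[\mathsf{pSC}^t_{1/2}-a\lceil\log m\rceil,\ \mathsf{pSC}^t_{3/4}+a\lceil\log m\rceil].$$
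*The following are equivalent:*

1. *One-way functions exist.*
2. *For some polynomials $t_0$ and $p\ge1$, every polynomial clock $t\ge t_0$ is $p$-hard.*
3. *For some polynomial $p\ge1$, some polynomial clock permitting lookup is $p$-hard.*

*Proof.* Theorem 4.3 shows that item 1 implies item 2. Item 2 implies item 3 because all large enough polynomial clocks permit lookup. If item 1 fails, Theorem 5.2 with levels $1/2$ and $3/4$ refutes item 3. □

Corollary 1.4 of [Myr] states item 3 with the added requirement that the clock be *adequate* for one fixed sampler. By its definition [Myr, Definition 3.2], adequacy asks only for polynomially many public bits and enough time to run one fixed polynomial-time program. Every clock above a fixed polynomial meets both conditions. That formulation therefore follows from item 2 and implies item 3, so it too is equivalent to the existence of one-way functions.
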